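# Hidden-Block PAC-Bayes Bounds Attain the Optimal Rate for VC Classes at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one information-theoretic bound yields the full minimax rate of binary classification. For every class of VC dimension $d$, we construct a learner with two properties. If the best hypothesis makes $k$ training errors, the learner makes at most $k+O(\sqrt{kd}+d)$. Moreover, its evaluated conditional mutual information is $O(d)$ on every supersample, even at a Rényi order larger than one. A single change of measure then gives the optimal excess loss, jointly in $d$, the sample size, the confidence and the best loss in the class. Empirical risk minimization cannot attain this rate. An $O(d)$ bound was previously known for realizable data and Shannon information, which gives the optimal rate only in expectation. Our main tool is an inequality showing that a small block of training data costs little information when its location is kept secret. We also show that the term $\sqrt{kd}$ cannot be improved at information $O(d)$.

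## 1 Introduction

A learning algorithm receives a training set $S$ of $n$ i.i.d. examples from a distribution $P_Z$ on $\mathcal Z=\mathcal X\times\{0,1\}$ and returns a classifier $W$. Its *empirical loss* $\hat L(W,S)$ is the fraction of training examples that it misclassifies. Its *population loss* $L(W)$ is the probability that it misclassifies a new example. The benchmark is $L^*=\inf_{h\in\mathcal H}L(h)$, where $\mathcal H$ is a class of VC dimension $d\ge1$.

PAC-Bayes bounds, and their expectation versions called MAC-Bayes bounds, control $L-\hat L$ by the information that the output carries about the data. Frey, Zhu and Gastpar (2026) tighten MAC-Bayes bounds by measuring this information block by block. They also show that their bounds have no general high-probability version with logarithmic dependence on the confidence. Behind both results is a basic question: *can an information bound give the best possible guarantee, with high probability?*

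For classification, the target is known. The minimax excess loss at confidence $1-\delta$ is of order
$$
\sqrt{\frac{L^*(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}.\tag{1}
$$
The lower bound is classical (see Devroye, Györfi and Lugosi, 1996), and the upper bound is due to Mathiasen, Qian and Zhivotovskiy (2026).

Priors that ignore the data fail already for thresholds (Livni and Moran, 2020). We therefore use the conditional setting of Steinke and Zakynthinou (2020a), where:

- $\tilde z=(z_{i,\sigma})_{i\in[n],\sigma=\pm1}$ is a fixed *supersample* with $2n$ positions.
- $U$ is uniform on $\{\pm1\}^n$, and the training set is $S=(z_{i,U_i})_{i\in[n]}$.
- $\Lambda$ is the set of positions that $W$ misclassifies.
- $I(W;U)$ is the *conditional mutual information* (CMI), and $I(\Lambda;U)$ is the *evaluated* CMI. A prior on $\Lambda$ may depend on $\tilde z$, but not on $U$.

Our contributions are as follows.

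- We construct a near-minimizer of the empirical loss whose evaluated information is $O(d)$ at a Rényi order above one (Theorem 1). Its PAC-Bayes bound gives (1) for all $L^*$ and $\delta$ (Corollary 1).
- We prove a general bound for learners that use a secret random block of their data (Theorem 2).
- We bound the information in the entire classifier by $O(d)$, at the price of an additional loss of order $(d/n)^{1-\gamma}$ for any fixed $\gamma>0$ (Theorem 3).
- We show that fitting the sample better by an unbounded factor requires more than $O(d)$ information (Theorem 4).

We do not settle whether the unevaluated CMI can be $O(d)$ at the realizable rate $d/n$. Section 8 discusses this limitation.

## 2 Related works

Priors that depend on a supersample go back to Audibert (2004) and Catoni (2007). Grünwald, Steinke and Zakynthinou (2021) connect them to CMI. Steinke and Zakynthinou (2020a) obtained CMI $O(d\log n)$ by breaking ties with a well-ordering, and asked whether the logarithm can be removed (2020b). Haghifam et al. (2021) showed that proper learners cannot remove it at the realizable rate. They also observed that a bound on Shannon information gives only a $1/\delta$ tail. Rényi information gives exponential tails (Esposito, Gastpar and Issa, 2021; Hellström and Durisi, 2020).

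The closest result is that of Hanneke and Wang (2026). Their majority vote has evaluated CMI $O(d)$ on realizable supersamples and expected training loss $O(d/n)$. Theorem 1 removes realizability, makes the training guarantee hold surely, and gives the optimal dependence on $\delta$.

Chained bounds (Audibert and Bousquet, 2007; Hafez-Kolahi et al., 2020) recover uniform convergence rates by summing divergences over scales. Those rates fall short of (1): every proper learner can be forced to lose a factor $\sqrt{\log(1/L^*)}$ (Hanneke, Larsen and Zhivotovskiy, 2024).

Several earlier ideas enter our proof. The level sets in Lemma 2 come from Aden-Ali et al. (2024), whose vote of three was shown to be optimal with high probability by Rawal and Zhivotovskiy (2026). Training one voter on the errors of another is due to Simon (2015). Hanneke, Larsen and Zhivotovskiy (2024) exploit the alternative that good hypotheses either agree or can be improved upon. Multilevel Gibbs distributions appear in Asadi and Abbe (2020). Alon, Bassily and Moran (2019) select privately from a net built on a small public sample. Hypercontractivity of the erasure channel was studied by Nair and Wang (2016), and we prove the estimate that we need.

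## 3 Hidden-block PAC-Bayes bounds

For a kernel $P(w\mid U)$ with finitely many outputs and total mass at most one, and for $a>1$, define
$$
N_a(P)=\sum_w\|P(w\mid U)\|_a ,
$$
where the norm is taken over $U$. This functional is monotone, homogeneous and subadditive in $P$, and nondecreasing in $a$.

For a probability kernel, $I_a=\frac a{a-1}\log N_a(P)$ is Sibson's information of order $a$. The prior $Q(w)\propto\|P(w\mid U)\|_a$ satisfies $\mathbb E(P/Q)^{a-1}=e^{(a-1)I_a}$. By Jensen's and Markov's inequalities, the Shannon information is at most $I_a$, and with probability at least $1-\delta$,
$$
D\big(P(\cdot\mid U)\,\|\,Q\big)\le I_a+\frac{\log(1/\delta)}{a-1}.
$$

Write $k(s)=n\min_{h\in\mathcal H}\hat L(h,s)$.

**Theorem 1.** *There are absolute constants $a>1$ and $C$ such that, for every class $\mathcal H$ of VC dimension $d\ge1$ and every $n$, some randomized learner has the following properties.*

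1. *On every training set $s$, with probability one,*
$$n\hat L(W,s)\le k(s)+C\big(\sqrt{k(s)d}+d\big).$$
2. *On every supersample, $I(\Lambda;U)\le I_a(\Lambda;U)\le Cd$.*

For statements about i.i.d. data we assume the usual measurability, which is automatic for countable $\mathcal X$. The following consequence is proved in Appendix A.

**Corollary 1.** *For every $P_Z$, $\delta\in(0,1)$ and $\lambda\in(0,1]$, this learner satisfies*
$$
L(W)\le(1+2\lambda)\hat L(W,S)+\frac{C(d+\log(1/\delta))}{\lambda n}\tag{2}
$$
*with probability at least $1-\delta$. Also, with probability at least $1-\delta$, the excess loss $L(W)-L^*$ is at most $C$ times (1). The learner knows neither $L^*$ nor $\delta$.*

A *block of rate $p$* is a random set $B\subseteq[n]$, independent of $U$, that contains each index independently with probability $p$. Put $Y_i=U_i\mathbb 1_{i\in B}$, so that $Y$ records $B$ and $U_B$. The next lemma is also proved in Appendix A.

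**Lemma 1.** *Let $p\le e^{-2}$ and $\eta=1/\log(1/p)$. Every function $f$ with values in $[0,1]$ satisfies*
$$\big\|\mathbb E[f(Y)\mid U]\big\|_2\le(\mathbb Ef(Y))^{1-\eta},\qquad \operatorname{Var}\big(\mathbb E[f(Y)\mid U]\big)\le p .$$

**Theorem 2 (Hidden-block bound).** *Let $\Omega$ be a random seed, independent of $U$, that determines a block $B$ of rate $p\le e^{-2}$. Let $P(w\mid U)=\mathbb E_\Omega P(w\mid U,\Omega)$. Suppose that $R(w\mid\Omega,U_B)$ is a probability kernel on a fixed set of $M$ outputs, and that*
$$\mathbb E\sum_w\frac{P(w\mid U,\Omega)^2}{R(w\mid\Omega,U_B)}\le\chi .$$
*Then $N_{4/3}(P)^2\le\chi\,M^{1/\log(1/p)}$.*

*Proof.* Put $G_w=\mathbb E_\Omega[P(w\mid U,\Omega)^2/R(w\mid\Omega,U_B)]$ and $R_w=\mathbb E_\Omega R(w\mid\Omega,U_B)$. Both are functions of $U$. Then
$$
N_{4/3}(P)\overset{(a)}\le\sum_w\big\|\sqrt{G_wR_w}\big\|_{4/3}
\overset{(b)}\le\sum_w\sqrt{\mathbb EG_w\,\|R_w\|_2}
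\overset{(a)}\le\Big(\chi\sum_w\|R_w\|_2\Big)^{1/2}
\overset{(c)}\le\Big(\chi\sum_w(\mathbb ER_w)^{1-\eta}\Big)^{1/2},
$$
where (a) is Cauchy–Schwarz, (b) is Hölder's inequality, and (c) is Lemma 1 with $f(Y)=\mathbb E[R(w\mid\Omega,U_B)\mid Y]$. By concavity, the last sum is at most $M^\eta$. ∎

**Remark 1.** At rate $1/q$, the prior may thus depend arbitrarily on the block at cost $O(d)$, provided that there are $q^{O(d)}$ outputs. Sauer's lemma gives only $(n/d)^{O(d)}$, and accuracy forces $q$ to be small when the noise is low. Section 4 closes this gap.

**Conventions.** We identify a classifier with the subset of $\mathcal Z$ that it misclassifies. Majority votes of classifiers then correspond to majorities of sets. The *trace* of a set $A$ is the set of supersample positions that lie in $A$. We write $|A|$ for its size, $|A|_S$ for the number of training examples in $A$, and $|A|_B$ for the number of these with index in $B$. To analyze a fixed training set $s$, we use the *duplicated* supersample $(s,s)$, on which $|A|=2|A|_s$.

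The letter $C$ denotes absolute constants that may change between occurrences. Blocks are drawn independently at rate $1/q$, where $q\ge q_0$ for a sufficiently large absolute constant $q_0$. We put
$$\Gamma=d\log q .$$

We use three standard facts.

- **(F1)** A finite family of sets has at most as many members as it has shattered sets (Pajor, 1985). Consequently, the number $\Pi(m)$ of traces of $\mathcal H$ on $m$ positions satisfies $\log\Pi(m)\le Cd\log(2+m/d)$. Also, a fixed Boolean combination of boundedly many members of $\mathcal H$ ranges over a class of VC dimension at most $Cd$.
- **(F2)** Let $\nu$ be a measure of mass at most $r$ on a finite set, and let $0<t\le r$. A class of VC dimension $v$ contains at most $e(v+1)(2er/t)^v$ sets whose pairwise distances $\nu(A\triangle A')$ exceed $t$ (Haussler, 1995).
- **(F3)** Suppose that $f(y)-f(x)\le\sum_ic_i(x)\mathbb 1_{x_i\ne y_i}$ and $\sum_ic_i(x)^2\le v$ for all $x,y$. Under any product measure, $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2v/2$ for all real $\lambda$ (Boucheron, Lugosi and Massart, 2013, Theorem 8.6).

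## 4 Localizing the class with majority votes

Fix a well-ordering of $\mathcal H$. For a set $F$ and a threshold $t$, define two routines.

- $\mathrm{Pick}(F,t)$ draws a block $B$ and returns the first $A\in\mathcal H$ with $|A|_B\le t$ and $|A\cap F|_B=0$. It fails if there is none.
- $\mathrm{Vote}(F,t)$ runs $\mathrm{Pick}(F,t)$ on three blocks and returns the majority. It fails if any run fails.

Both routines depend on $F$ only through its trace. Probabilities below are over $U$ and the blocks.

**Lemma 2.** *Fix $\tilde z$, $F$, $t\in[dq,dq^8]$ and $u\ge\Gamma$. There is a deterministic family of at most $e^{Cu}$ sets, each of size at most $Cq(t+u)$, such that $\mathrm{Vote}(F,t)$ returns a trace outside this family with probability at most $e^{-u}$.*

*Proof.* Let $A$ be the output of $\mathrm{Pick}(F,t)$. For a set $X$ of positions, let $\pi(X)$ be the probability that the run succeeds and $X\subseteq A$.

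*A local estimate.* For a fixed set $T$ of positions, $|T|_B$ is a sum of independent Bernoulli variables with total mean $|T|/(2q)$. Since $1-e^{-1}>1/2$,
$$
\mathbb E\exp\big(|T|/(4q)-|T|_B\big)\le1.\tag{3}
$$
Let $G$ be a fixed set of $m$ positions. Let $\mathcal E$ be an event of probability $e^{-y}$ on which the run succeeds and $|A\cap G|_B\le t_0$. Summing (3) over the traces of $\mathcal H$ on $G$, conditioning on $\mathcal E$ and applying Jensen's inequality gives
$$
\mathbb E\big[|A\cap G|\ \big|\ \mathcal E\big]\le4q\big(t_0+y+\log\Pi(m)\big).\tag{4}
$$

*Adding one position.* Fix $X$ with $\pi(X)=e^{-y}>0$, and let $\mathcal E$ be the event defining $\pi(X)$. For $j\ge0$, let $m_j$ be the number of positions $x$ with $\pi(X\cup\{x\})/\pi(X)\in(2^{-j-1},2^{-j}]$. Put $t'=t+y$ and $\omega_j=m_j2^{-j}/(qt')$. Applying (4) to these positions, and using $q\le t'/d$, we get
$$
\omega_j\le8+C\frac d{t'}\log\Big(2+\omega_j2^j(t'/d)^2\Big)\le C\big(1+j+\log(2+\omega_j)\big).
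$$
Hence $\omega_j\le C(j+1)$. For every $\xi\ge5/4$, summing over $j$ and using $t+y\le te^{y/t}$ yields
$$
\sum_x\pi(X\cup\{x\})^\xi\le Cq(t+y)\,\pi(X)^\xi\le Cqt\,\pi(X)^{\xi-1/t}.\tag{5}
$$

*Counting likely intersections.* Let $\mathcal I$ be the family of traces of intersections of two members of $\mathcal H$. Its VC dimension is at most an integer $v$ with $d\le v\le Cd\le t/4$. Starting at $\xi=3/2$, we can therefore apply (5) up to $v$ times. This gives
$$
\sum_{|X|\le v}\pi(X)^{3/2}\le\sum_{i\le v}\frac{(Cqt)^i}{i!}\le e^{C\Gamma}.
$$
Let $\mathcal I_y=\{T\in\mathcal I:\pi(T)\ge e^{-y}\}$. Any set $X$ shattered by $\mathcal I_y$ lies in a member of $\mathcal I_y$, so $\pi(X)\ge e^{-y}$. By (F1),
$$
|\mathcal I_y|\le e^{3y/2+C\Gamma}.\tag{6}
$$
Every $T\in\mathcal I_y$ satisfies $\mathbb P(|T|_B\le t)\ge e^{-y}$. By (3), it has size at most $4q(t+y)$.

*Two runs.* Two runs of Pick are independent given $U$. By Lemma 1, both succeed and contain $T$ with probability at most $\pi(T)^{2-2/\log q}\le\pi(T)^{7/4}$. By (6), both succeed and have an intersection outside $\mathcal I_y$ with probability at most
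$$
\sum_{i\ge0}|\mathcal I_{y+i+1}|\,e^{-7(y+i)/4}\le e^{C\Gamma-y/4}.
$$
This is at most $e^{-u}/3$ when $y$ is a sufficiently large constant multiple of $u$. A majority of three sets is the union of their pairwise intersections. So the unions of three members of $\mathcal I_y$ form the required family. ∎

We now build a random class $\mathcal G$ from six blocks.

1. Compute $E=\mathrm{Vote}(\varnothing,dq^7)$. Abort if this fails.
2. For every $A\in\mathcal H$, compute $E_A=\mathrm{Vote}(E\setminus A,\ dq^8)$, using the same three new blocks for all $A$.
3. Let $\mathcal G$ consist of $E$ and of all classifiers $\operatorname{maj}(E,E_A,A)$ for which $E_A$ is defined.

By (F1), $\mathcal G$ has VC dimension at most $Cd$. Let $f_q(s)$ be the probability that $\mathrm{Pick}(\varnothing,dq^7)$ succeeds on the training set $s$.

**Lemma 3.**

1. *For every $\tilde z$ and $u\ge\Gamma$, there is a deterministic family $\mathcal C_u$ of at most $e^{Cu}$ sets with the following property. The probability that $\mathcal G$ is defined and has a trace outside $\mathcal C_u$ is at most $e^{-u}$.*
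2. *If $f_q(s)\ge1/4$, then with probability at least $1/80$, the class $\mathcal G$ built from $s$ is defined and contains a classifier with at most $k(s)+3dq^2$ training errors.*

*Proof.* For item 1, Lemma 2 gives $e^{Cu}$ candidates for the trace of $E$, with exceptional probability $e^{-u}/2$. Each candidate has size at most $Cq(dq^8+u)$. By (F1), $\mathcal H$ has at most $e^{Cu}$ traces on a set of this size. There are therefore $e^{Cu}$ deterministic candidates for the trace of $E\setminus A$.

Apply Lemma 2 to each of them, replacing $u$ by a sufficiently large constant multiple of $u$. By a union bound, there are $e^{Cu}$ candidates for the pair of traces of $(E,E_A)$, valid for all $A$ simultaneously, with total exceptional probability $e^{-u}$. Given such a pair, the trace of $\operatorname{maj}(E,E_A,A)$ is determined by the trace of $A$ on $E\triangle E_A$. For this there are again at most $e^{Cu}$ possibilities.

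For item 2, use the duplicated supersample. The first vote succeeds with probability at least $1/64$. By Lemma 2, it succeeds with $|E|_s\le Cdq^8$ with probability at least $1/64-e^{-\Gamma}$. Fix such an $E$. If $|E|_s\le k(s)$, we are done.

Otherwise, let $A^*\in\mathcal H$ attain $k(s)\le Cdq^8$, and put $F=E\setminus A^*$. In each run of $\mathrm{Pick}(F,dq^8)$, the set $A^*$ is admissible except with probability $C/q$, by Markov's inequality. By (4) with $G=F$ and $t_0=0$, a successful run has on average at most $Cq\Gamma$ errors in $F$. Hence, except with probability $C(\log q)/q$, all three runs succeed and each has at most $dq^2$ errors in $F$. The claim follows because
$$\operatorname{maj}(E,E_{A^*},A^*)\subseteq A^*\cup(E_{A^*}\cap F).\qquad∎$$

## 5 Selecting a classifier

A Gibbs posterior with a uniform prior on the traces of $\mathcal G$ would leave a factor $\log q$ in the bounds. The following routine avoids it. Draw one more block $B$ and put
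$$
\nu(A)=q|A|_B,\quad \varepsilon=dq^4,\quad \tau=\min_{A\in\mathcal G}\nu(A),\quad r=\max(\tau,\varepsilon),\quad \zeta=4r/q .
$$

1. If a majority of three members of $\mathcal G$ has $\nu$-measure at most $\tau-\zeta$, return it.
2. Otherwise, let $V=\{A\in\mathcal G:\nu(A)\le\tau+\zeta\}$ and $r_j=r4^{-j}$. Let $j_*$ be the first $j\ge0$ with $r_j\le\varepsilon$. Form nested partitions of $V$ at levels $0,\dots,j_*$. At level $j$, split each current cell by nearest points in a maximal subset whose pairwise $\nu$-distances exceed $r_j/4$. The new cells have $\nu$-diameter at most $r_j/2$.
3. Give each cell $c$ the score $g(c)=\min_{A\in c}|A|_S$. Choose a level-0 cell of least score. For $j=1,\dots,j_*$, move to a child $c$ with probability proportional to $e^{-\beta_jg(c)}$, where $\beta_j=2^{j/2}\sqrt{d/r}$. Return a representative of the last cell.

The choice in step 1, the partitions and the representatives are fixed functions of the examples in the blocks. Only the scores use the rest of the training set.

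Let $\mathcal C$ be a deterministic family of at most $e^{b\Gamma}$ sets of positions, where $b\ge1$. Let $\mathcal C^+\supseteq\mathcal C$ consist of the majorities of three of its members, and put $\mu(A)=|A|/2$. Call $B$ *accurate* if
$$
|\nu(A)-\mu(A)|\le q^{-1}\max(\mu(A),\varepsilon)\tag{7}
$$
for all members of $\mathcal C^+$ and their pairwise symmetric differences. Bernstein's inequality and a union bound give
$$
\mathbb P(B\text{ is not accurate})\le4\exp(6b\Gamma-dq/3).\tag{8}
$$

**Lemma 4.** *Condition on all blocks and on the coordinates of $U$ in them. Suppose that $\mathcal G$ has VC dimension at most $Cd$, that its traces lie in $\mathcal C$, and that $B$ is accurate.*

1. *There is a distribution $R$ on the possible outputs, not depending on the remaining coordinates of $U$, with $\mathbb E\sum_wP(w\mid U)^2/R(w)\le e^{Cbd}$.*
2. *On a duplicated supersample, put $k'=\min_{A\in\mathcal G}|A|_s$. With probability at least $1/2$, the output has at most $k'+Cb(\sqrt{k'd}+\varepsilon)$ training errors.*

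*Proof.* **Size of the partitions.** Suppose that step 1 does not return, and let $A_0$ attain $\tau$. For $A,A'\in V$,
$$
\begin{aligned}
\tau-\zeta<\nu(\operatorname{maj}(A_0,A,A'))&=\nu(A\cap A')+\nu\big(A_0\cap(A\triangle A')\big)\\
&\le\tau+\zeta-\tfrac12\nu(A\triangle A')+\nu\big(A_0\cap(A\triangle A')\big).
\end{aligned}
$$
So members of $V$ at distance more than $t\ge8\zeta$ remain at distance more than $t/4$ after restriction to $A_0$. This set has mass at most $r$.

Let $K_j$ be the packing number of $V$ at distance $r_j/4$. It bounds the number of pieces in any split at level $j$. If $r_j/4\ge8\zeta$, then (F2) applied on $A_0$ gives $\log K_j\le Cd(j+1)$. Otherwise $\log q\le C(j+1)$, and we use $K_j\le|\mathcal C|$. In both cases,
$$
\log K_j\le Cbd(j+1).\tag{9}
$$
Also, by (7), cells at level $j$ have $\mu$-diameter at most $\max(r_j,\varepsilon)$.

**Item 1.** If step 1 returns, take $R$ to be the point mass at its output. Otherwise, define $R$ by choosing the level-0 cell uniformly and replacing every later score by its conditional mean.

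For each parent cell at level $j-1$, fix a member $A'$. For a child $c$, let $X_c$ be the centered version of
$$g(c)-|A'|_S=\min_{A\in c}\big(|A|_S-|A'|_S\big).$$
For fixed $A$, flipping $U_i$ changes the expression in parentheses by at most the number $c_i\le2$ of positions of $A\triangle A'$ in row $i$. We have $\sum_ic_i^2\le4\mu(A\triangle A')\le4r_{j-1}$. By (F3), $X_c$ is subgaussian with scale $2\sqrt{r_{j-1}}$.

The term $|A'|_S$ cancels between siblings. By Jensen's inequality, the transition probabilities satisfy
$$
\frac{P(c\mid\text{parent})}{R(c\mid\text{parent})}
=\frac{e^{-\beta_jX_c}}{\sum_{c'}R(c'\mid\text{parent})e^{-\beta_jX_{c'}}}
\le\exp\Big(-\beta_jX_c+\beta_j\sum_{c'}R(c'\mid\text{parent})X_{c'}\Big).
$$
Subgaussian scales are subadditive under any dependence, by Hölder's inequality. For each fixed path, the likelihood ratio is therefore at most $K_0e^X$, where $X$ is centered and subgaussian with scale at most
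$$\sum_{j\ge1}4\beta_j\sqrt{r_{j-1}}\le20\sqrt d .$$
The second moment of this ratio is at most $K_0^2e^{800d}$. Averaging over paths under $R$ and using (9) proves item 1.

**Item 2.** Let $A^*$ attain $k'$. By (7), $\nu(A)\le r$ implies $\mu(A)\le2r$. Also $\mu(A^*)\le\mu(A_0)\le2r$. For all these sets, $|\nu-\mu|\le\zeta/2$. It follows that
$$
|k'-\tau|\le\zeta/2,\qquad\nu(A^*)\le\tau+\zeta,\qquad r\le2\max(k',\varepsilon).
$$
A classifier returned in step 1 thus has at most $\tau-\zeta/2\le k'$ errors.

Otherwise $A^*\in V$, so the initial cell has score $k'$. A Gibbs choice among $K$ scores at inverse temperature $\beta$ exceeds their minimum by at most $(\log K)/\beta$ on average. By (9), the nonnegative total increase of the score has mean at most
$$\sum_{j\ge1}\frac{\log K_j}{\beta_j}\le Cb\sqrt{rd}.$$
Passing to the representative adds at most $\varepsilon$ errors. Markov's inequality completes the proof. ∎

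## 6 Optimizing the block size

An *attempt at scale $q$* builds $\mathcal G$ and, unless this aborts, applies the routine of Section 5. Let $P_q(\Lambda\mid U)$ be the sub-probability kernel of its output trace. We show that every scale costs $O(d)$ information, and then choose the scale from the data at constant additional cost.

*Proof of Theorem 1.* **One scale.** Apply Section 5 with $\mathcal C=\mathcal C_\Gamma$ from Lemma 3, so that $b$ is an absolute constant. Call an attempt that does not abort *good* if the traces of $\mathcal G$ lie in $\mathcal C_\Gamma$ and the last block is accurate, and *bad* otherwise. By Lemma 3 and (8), a bad attempt has probability at most $2e^{-\Gamma}$. Split $P_q=P_q^{\rm good}+P_q^{\rm bad}$ accordingly.

The union of the seven blocks is a block of rate at most $7/q$. Goodness is determined by the blocks and the coordinates of $U$ in them. For good attempts, take the distribution $R$ from Lemma 4 and pass to traces, which cannot increase $\sum P^2/R$. For the other attempts, take any distribution on $\mathcal C_\Gamma^+$. Theorem 2 gives
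$$
N_{4/3}(P_q^{\rm good})^2\le e^{Cd}\,|\mathcal C_\Gamma^+|^{1/\log(q/7)}\le e^{Cd}.
$$

For the bad part, choose $C_1\ge1$ with $|\mathcal C_u^+|\le e^{C_1u}$, and put $a_0=1+1/(4C_1)$. Group the traces by the least integer $m\ge1$ for which they lie in $\mathcal C_{m\Gamma}^+$. Traces in no group have probability zero. A bad attempt lands in group $m$ with probability at most $2e^{-m\Gamma/2}$; for $m\ge2$, this is Lemma 3 with $u=(m-1)\Gamma$. Kernels are bounded by one, so Hölder's inequality within each group gives
$$
N_{a_0}(P_q^{\rm bad})\le\sum_\Lambda\mathbb P(\Lambda,\text{bad})^{1/a_0}
\le\sum_{m\ge1}\Big(e^{C_1m\Gamma(a_0-1)}\cdot2e^{-m\Gamma/2}\Big)^{1/a_0}\le C.
$$
Therefore, uniformly in $q\ge q_0$ and $\tilde z$,
$$
N_{a_0}(P_q)\le e^{Cd}.\tag{10}
$$

**The learner.** Take $q_0=2^{j_0}$ and put $\theta_j=\frac14+\frac1{4j}$. The function $f_q(s)$ is nondecreasing in $q$, since the block shrinks while the threshold grows. It equals one for large $q$. Define
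$$J(s)=\min\{j\ge j_0:\ f_{2^j}(s)\ge\theta_j\},\qquad q=2^{J(s)} .$$
If $J(s)>j_0$, then $f_{q/2}(s)<1/2$. Markov's inequality for the block errors of an empirical minimizer then gives $k(s)\ge d(q/2)^8/2$. Whether or not $J(s)=j_0$, we obtain
$$dq^4\le C\big(\sqrt{k(s)d}+d\big).$$

By Lemma 3, with probability at least $1/80-2e^{-\Gamma}\ge1/100$, an attempt at this scale is good for the duplicated supersample and has $k'\le k(s)+3dq^2$. By Lemma 4, an attempt therefore satisfies item 1 of Theorem 1 with probability at least $1/200$.

The learner repeats independent attempts at this scale until item 1 holds. Its kernel satisfies
$$
P(\Lambda\mid U)\le200\sum_j\mathbb 1_{J(S)=j}\,P_{2^j}(\Lambda\mid U).\tag{11}
$$

**The cost of the scale.** Fix $\tilde z$ and write $J=J(S)$. If $J\le j$, then $f_{2^{j+1}}(S)\ge\theta_j$. If $J\ge j+2$, then $f_{2^{j+1}}(S)<\theta_{j+1}$. The variance bound in Lemma 1 gives
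$$
\mathbb P(J\le j)\,\mathbb P(J\ge j+2)\le\frac{2^{-j-1}}{(\theta_j-\theta_{j+1})^2}\le C2^{-j/2}.
$$
Hence $\mathbb P(J=j)\le C2^{-j/2}$ whenever $j$ is at distance at least two from a fixed integer median of $J$. Take $a=(1+a_0)/2$. By (10), (11) and Hölder's inequality,
$$
N_a(P)\le200\sum_j\mathbb P(J=j)^{1/a-1/a_0}\,N_{a_0}(P_{2^j})\le e^{Cd}.
$$
This proves item 2. ∎

## 7 On the (im)possibility of stronger guarantees

We first bound the information in the classifier itself. The additional term below is dominated by $\sqrt{k(s)d}$ whenever the best empirical loss is at least $(d/n)^{1-2\gamma}$.

**Theorem 3.** *For every $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ such that, for every $\mathcal H$ and $n\ge d$, some learner has $I_{4/3}(W;U)\le C_\gamma d$ on every supersample and always satisfies*
$$n\hat L(W,s)\le k(s)+C_\gamma\big(\sqrt{k(s)d}+d(n/d)^\gamma\big).$$
*Its output is a majority of three members of $\mathcal H$.*

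*Proof.* Apply Section 5 with $\mathcal G=\mathcal H$ and $q=\max\{q_\gamma,(n/d)^{\gamma/4}\}$, where $q_\gamma$ is sufficiently large. Let $\mathcal C$ contain all traces of $\mathcal H$, so that we may take $b=C/\gamma$.

Well-order the majorities of three members of $\mathcal H$. Replace the output by the first such majority that agrees with it on the block. On an accurate block, this adds at most $\varepsilon$ errors. The new output is the first majority with its own supersample trace. It therefore belongs to a fixed set of $M\le e^{3b\Gamma}$ classifiers.

By Lemma 4 and Theorem 2, accurate blocks contribute at most $e^{Cbd}$ to $N_{4/3}$. The other blocks contribute at most $M^{1/4}\,\mathbb P(B\text{ is not accurate})^{3/4}$, which is at most one by (8). An attempt meets the error bound with probability at least $1/4$. Repeating until it does multiplies $N_{4/3}$ by at most four. ∎

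The term $\sqrt{kd}$ in these theorems is necessary. The proof, in Appendix B, uses sparse classifiers in the manner of Massart and Nédélec (2006).

**Theorem 4.** *Let $\mathcal H$ consist of the classifiers on $\mathbb N$ that predict $1$ on at most $d$ points, and let $d\le k\le n$ and $\alpha\ge0$. Suppose that a learner, proper or not, satisfies $\mathbb E[n\hat L(W,s)]\le k(s)+\alpha$ whenever $k(s)\le k$. If $\rho=\sqrt{kd}/(\alpha+d)\ge55$, then on some supersample*
$$I(\Lambda;U)\ge c\,d\log\rho ,$$
*where $c>0$ is an absolute constant.*

## 8 Conclusions and limitations

One conditional PAC-Bayes bound with information term $O(d)$ gives the minimax rate for every VC class, noise level and confidence. This also gives a new proof that a randomized learner attains (1). There is no conflict with the impossibility result of Frey, Zhu and Gastpar (2026). That result concerns arbitrary learners with small block divergences, whereas we construct a learner whose information density has an exponential moment.

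Our constants are large, and the learner is not computationally efficient. The information bounds do not condition on the learner's random seed, and the proof relies on this. Finally, Theorem 1 concerns the losses on the supersample. Theorem 3 covers the entire classifier but does not reach the rate $d/n$. The conjecture that improper learners attain that rate with unevaluated CMI $O(d)$ (Haghifam et al., 2020) remains open.

## A Proof details for Section 3

### A.1 Proof of Lemma 1

First let $n=1$. For every integer $m\ge1$, the inequality $e^{1/\eta}\ge\eta^{-m}/m!$ gives $p\le m!\,\eta^m\le(2m-1)!!\,\eta^m$. Comparing Taylor coefficients,
$$\mathbb Ee^{\lambda Y}=1+p(\cosh\lambda-1)\le e^{\eta\lambda^2/2}.$$
Let $f\ge0$ have mean one, and put $H=\mathbb E[f\log f]$. The Donsker–Varadhan inequality gives $(\mathbb E[fY])^2\le2\eta H$. Also $\mathbb E[f\mid U]=1+U\,\mathbb E[fY]$. With $\xi=1/(1-\eta)\le2$,
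$$
\|\mathbb E[f\mid U]\|_2^2\le1+2\eta H\le e^{2\eta H}\le\|f\|_\xi^2 .
$$
The last step is Jensen's inequality in the form $\mathbb E[f\cdot f^{\xi-1}]\ge e^{(\xi-1)H}$.

By homogeneity, $\|\mathbb E[f\mid U]\|_2\le\|f\|_\xi$ for all $f\ge0$. For general $n$, apply this one coordinate at a time. Since $\xi\le2$, Minkowski's inequality allows the outer $L^2$ norm to be moved inside the $L^\xi$ norm at each step. For $0\le f\le1$, we conclude with $\|f\|_\xi\le(\mathbb Ef)^{1-\eta}$.

For the variance, note that the Fourier coefficient of $\mathbb E[f\mid U]$ at $T\subseteq[n]$ equals $\mathbb E[f\prod_{i\in T}Y_i]$. The functions $p^{-|T|/2}\prod_{i\in T}Y_i$ are orthonormal. By Bessel's inequality, the squared coefficients with $T\ne\varnothing$ sum to at most $p\,\mathbb Ef^2\le p$. ∎

### A.2 Proof of Corollary 1

Let $S'$ be the unselected half of the supersample, and define
$$\Phi(\Lambda,U)=\lambda\big(|\Lambda|_{S'}-|\Lambda|_S\big)-\tfrac{\lambda^2}2\big(|\Lambda|_{S'}+|\Lambda|_S\big).$$
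For each fixed $\Lambda$, Hoeffding's lemma gives $\mathbb E_Ue^\Phi\le1$. With $a'=a/(a-1)$, Hölder's inequality yields $\mathbb Ee^{\Phi/a'}\le N_a(P)\le e^{Cd}$.

Now draw the supersample i.i.d. from $P_Z$. Then $S'$ is independent of $(S,W)$. Apply Jensen's inequality over $S'$, followed by Markov's inequality. With probability at least $1-\delta$,
$$
\lambda(L-\hat L)-\tfrac{\lambda^2}2(L+\hat L)\le\frac{C(d+\log(1/\delta))}n .
$$
Rearranging gives (2).

By item 1 of Theorem 1, $n\hat L(W,S)\le(1+\lambda)k(S)+Cd/\lambda$. Moreover,
$$\mathbb Ee^{\lambda k(S)}\le\inf_{h\in\mathcal H}\mathbb Ee^{\lambda n\hat L(h,S)}\le e^{\lambda(1+\lambda)nL^*},$$
so $k(S)\le(1+\lambda)nL^*+\log(1/\delta)/\lambda$ with probability at least $1-\delta$. Combining the two events, each at level $\delta/2$, gives
$$L(W)\le L^*+C\lambda L^*+\frac{C(d+\log(1/\delta))}{\lambda n}.$$
Take $\lambda=\min\{1,\sqrt{(d+\log(1/\delta))/(nL^*)}\}$, with $\lambda=1$ if $L^*=0$. ∎

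## B Proof of Theorem 4

Put $v=\lfloor4\alpha/d\rfloor+1\le4\sqrt{k/d}/\rho$. Let $m$ be the largest integer with $272\,m\,11^m\le\rho^2$. Since $\rho\ge55$, we have $m\ge1$ and $m\ge c\log\rho$.

Take $d$ disjoint groups of $11^m$ points. For each point $x$, include $16mv^2$ rows with $z_{i,-1}=(x,0)$ and $z_{i,1}=(x,1)$, and $mv$ rows with both entries $(x,0)$. This uses at most $17dm11^mv^2\le k$ rows. Fill the remaining rows with $(x_0,0)$ for a new point $x_0$. The all-zero classifier shows that $k(S)\le k$ for every $U$.

Let $G_x$ be the number of training labels $1$ at $x$ minus the number of labels $0$. It is a sum of $16mv^2$ independent signs, minus $mv$. Compared with the all-zero classifier, a classifier $w$ saves at most $\sum_xw(x)G_x$ errors, with equality if $w(x_0)=0$.

By the Paley–Zygmund inequality and symmetry, a sum of $16v^2$ signs is at least $2v$ with probability at least $3/32>1/11$. Thus $\mathbb P(G_x\ge mv)\ge11^{-m}$, and each group contains such a point with probability at least $1/2$. The best member of $\mathcal H$ therefore saves at least $dmv/2$ errors on average. Since $\alpha\le dmv/4$,
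$$\mathbb E\sum_xW(x)G_x\ge dmv/4 .$$

For $\lambda=1/(8v)$, Hoeffding's lemma gives $\mathbb Ee^{\lambda G_x}\le1$. The variables $G_x$ are independent, and $\Lambda$ determines every $W(x)$. The Donsker–Varadhan inequality now gives
$$I(\Lambda;U)\ge\lambda\,\mathbb E\sum_xW(x)G_x\ge dm/32 .\qquad∎$$
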